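# Stalling of modified BFGS methods for nonlinear equations, with a sharp threshold near the identity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Guo, Wu, Ruan and Qiu solve nonlinear equations by a BFGS method that uses a difference quotient as its gradient. The secant equation is corrected with function values whenever the corrected curvature is at least $\epsilon$. We show that, in the worst case and in exact arithmetic, this combination can stall for order $1/\epsilon$ iterations on well-conditioned systems.

Consider runs near a solution whose Jacobian is within $\delta$ of the identity, from initial matrices with bounded trace and determinant at least of order $\epsilon$. As $\epsilon\to0$, the number of strong Wolfe steps that can pass before the residual is halved jumps from $O(\log(1/\epsilon))$ to $\Omega(1/\epsilon)$ when $24\delta^2/\epsilon$ crosses $1-\beta$, where $\beta$ is the curvature constant of the line search.

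We also give planar examples with exact line search. One starts from the identity matrix. Another is a symmetric polynomial system with an ill-conditioned initial matrix. For planar strongly monotone problems with exact line search, the order $1/\epsilon$ is optimal.

**Keywords:** nonlinear equations; BFGS; modified secant equation; Wolfe line search; lower bound

**Mathematics Subject Classification:** 65H10, 65K05, 90C53

## 1. Introduction

Consider the system $F(x)=0$, where $F:\mathbb R^N\to\mathbb R^N$ is continuously differentiable with Jacobian $J$. Its solutions minimize $f=\frac12\|F\|^2$. When $J$ is symmetric, the gradient $\nabla f=J^TF$ can be approximated, as in Li and Fukushima [2] and Zhou [3], by
$$g(x)=\frac{F(x+hF(x))-F(x)}{h}. \tag{1.1}$$
We keep $h>0$ fixed. Both asymmetry and nonlinearity make $g$ differ from $\nabla f$.

Yuan [4], Zhang, Deng and Chen [5] and Wei, Li and Qi [6] use values of $f$ to correct the secant equation. Zhang et al. [1] derive an exponentially fitted correction and combine it with (1.1). They prove local superlinear convergence for exact gradients, unit steps and an initial matrix close to the Hessian. From their experiments they conclude that the method also suits nonsymmetric systems.

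For the uncorrected method, Byrd and Nocedal [7] introduce the trace–determinant potential that we use below, and Jin et al. [8] turn it into explicit global rates. Xie et al. [9] treat bounded errors in $f$ and $\nabla f$ by lengthening the differencing interval. On the negative side, Powell [10] studies ill-conditioned initial matrices in the plane. Dai [11] and Mascarenhas [12] construct nonconvex counterexamples from orbits with a rotational symmetry, an idea that we borrow, and Diao [13] gives counterexamples for arbitrary strong Wolfe constants. Liu et al. [14] show that the Q-order can be one. These negative results all use the true gradient. We know of no earlier lower bound for a function-value correction combined with an inexact gradient.

We ask how far the guarantee of [1] extends to the method as it is run, with (1.1) and a line search. The obstacle is that the error in $g$ enters the correction at first order in the step, while the curvature is of second order. On a step nearly orthogonal to $g$, the two can cancel. The next step is then nearly orthogonal to $g$ as well, and this can repeat forever. With $\epsilon$ denoting the curvature safeguard, we prove the following.

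- Near a solution with $\|J-I\|\le\delta$, and for the initial matrices in (4.1), stalls of length $\Omega(1/\epsilon)$ become possible at $24\delta^2\sim(1-\beta)\epsilon$ as $\epsilon\to0$. The constant is sharp in every dimension $N\ge2$. With the same safeguard it is $24$ for the correction of [5] and $8$ for that of [6] (Theorems 1 and 2).
- With $B_0=I$, the parameters of [1] and exact line search, there is a $2\times2$ linear system of condition number one on which the method needs more than $10^9$ iterations from a suitable point. Classical BFGS needs two (Theorem 3).
- Stalls of order $1/\epsilon$ also occur, from ill-conditioned initial matrices, on a symmetric polynomial system and on linear systems with asymmetry only $O(\epsilon)$. For planar strongly monotone problems with exact line search, both orders are optimal (Theorems 4 and 5).

These results limit extensions of the local theorem in [1] and do not contradict it.

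Section 2 states the algorithm, and Section 3 describes one iteration. Section 4 establishes the threshold. Section 5 treats exact line search, and Section 6 concludes.

## 2. Secant equations and algorithm

Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $\ell_k=\|s_k\|$ and
$$E_k=f_{k+1}-f_k-\tfrac12(g_k+g_{k+1})^Ts_k .$$
The corrected secant vector is $\tilde y_k=y_k+\gamma_ks_k/\ell_k^2$, where
$$s_k^Ty_k+\gamma_k=P(\ell_k)\,s_k^Ty_k-R(\ell_k)\,E_k. \tag{2.1}$$
We allow any continuous $P$ and $R$ with $P(0)=1$ and $R_0:=R(0)\ge2$. The choices $(P,R)=(1,6)$ and $(1,2)$ give the corrections of [5] and [6]. Collecting terms in [1, (2.10)–(2.13)] gives
$$R(\ell)=\frac{\ell^2(e^\ell-1)}{\sinh\ell-\ell},\qquad P(\ell)=\frac{\ell e^\ell}{e^\ell-1}-R(\ell)\Big(\frac12\coth\frac\ell2-\frac1\ell\Big). \tag{2.2}$$

These two functions satisfy
$$|P(\ell)-1|\le\ell,\quad |R(\ell)-6|\le6\ell\quad(0<\ell\le1),\qquad P(4)<0. \tag{2.3}$$
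Indeed, for $0<\ell\le1$ both $(e^\ell-1)/\ell$ and $\ell e^\ell/(e^\ell-1)$ lie in $[1,1+\ell]$. Also $6(\sinh\ell-\ell)/\ell^3\in[1,1+\ell^2]$, and the bracket in (2.2) lies in $[0,\ell/12]$. Finally, $P(4)<5-32\cdot\frac14$.

The following is the BFGS case of [1, Algorithm 1], with $s_k$ denoting the actual displacement.

**Algorithm 1.** Choose $x_0$, a symmetric positive definite $B_0$, and constants $\alpha\in(0,\frac12)$, $\beta\in(\alpha,1)$, $\epsilon>0$. For $k=0,1,\dots$:

**Step 1.** Compute $g_k$ from (1.1), and stop if $g_k=0$.

**Step 2.** Put $s_k=-\lambda_kB_k^{-1}g_k$, where $\lambda_k>0$ is chosen so that
$$f_{k+1}\le f_k+\alpha g_k^Ts_k, \tag{2.4}$$
$$|g_{k+1}^Ts_k|\le\beta|g_k^Ts_k|. \tag{2.5}$$
Take $\lambda_k=1$ if this value passes both tests.

**Step 3.** Put $\hat y_k=\tilde y_k$ if $s_k^T\tilde y_k\ge\epsilon\ell_k^2$, and $\hat y_k=y_k$ otherwise. Set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\hat y_k\hat y_k^T}{s_k^T\hat y_k}.$$

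A *run* is any finite or infinite sequence generated in this way. A step is *exact* if $g_{k+1}^Ts_k=0$.

## 3. Properties of one iteration

We drop the index $k$ and mark quantities at $k+1$ by a plus sign. Define
$$d=\frac s\ell,\quad \chi=\frac{-g^Td}{\|g\|},\quad q=d^TBd,\quad \nu=\frac{s^Ty}{|g^Ts|},\quad (b,\tilde b,\hat b)=\frac{(s^Ty,\ s^T\tilde y,\ s^T\hat y)}{\ell^2},$$
and let $|w|=\|y-bs\|/\ell$. Condition (2.5) reads $|1-\nu|\le\beta$, and
$$b\ell=\nu\chi\|g\|,\qquad \tilde b=Pb-\frac{RE}{\ell^2},\qquad f_+-f=E-\Big(1-\frac\nu2\Big)|g^Ts|. \tag{3.1}$$
The trial step $\lambda=1$ has $\nu=b/q$, so it is rejected when $q<b/2$. Moreover,
$$E=\int_0^1(\nabla f-g)(x+\xi s)^Ts\,d\xi+\int_0^1\Big(g(x+\xi s)-\frac{g+g_+}2\Big)^Ts\,d\xi. \tag{3.2}$$

When $N=2$, rotate the axes so that $d=(1,0)$. Fix the sign of $w$ by $y=\ell(b,w)$, and put $\Delta=\det B/q$. We say that $(x,B)$ has *slope* $c>0$ if $-g=G(c,-1)$ for some $G>0$. A small slope means that $d$ is nearly orthogonal to $g$.

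**Lemma 1.** *Let $N=2$. Then $q_+=\hat b\Delta/\Delta_+$ and*
$$\operatorname{tr}B_+^{-1}\le\frac1{\hat b}+\chi^2\Big(1+\frac{w^2}{\hat b^2}\Big)\operatorname{tr}B^{-1}. \tag{3.3}$$
*Suppose also that $w>0$.*

*(i) If $g_+$ is a positive multiple of $(0,1)$, then $c_+=\hat b/w$ and $\Delta_+=\hat b+w^2/\hat b$.*

*(ii) Let the slope be $c$, and put*
$$p=\frac{\hat b}{wc},\quad D=\frac{c\Delta}w,\quad u=1-\nu,\quad v=1+\frac{\nu cw}b,\quad X=v+u\Big(D+\frac1p\Big),\quad Y=u+pv.$$
*Then $-g_+=G(uc,-v)$. If $vX>uc^2Y$, then*
$$\frac{c_+}c=\frac{uX+vY}{vX-uc^2Y},\qquad \frac{c_+\Delta_+}w=\frac{X^2+c^2Y^2}{vX-uc^2Y}. \tag{3.4}$$

*Proof.* Since $B-Bdd^TB/q=\operatorname{diag}(0,\Delta)$, we have $\operatorname{tr}B=q/\chi^2+\Delta$ and
$$B_+=\begin{pmatrix}\hat b&w\\ w&w^2/\hat b+\Delta\end{pmatrix},\qquad \det B_+=\hat b\Delta .$$
This gives the formula for $q_+$. It also gives $\operatorname{tr}B^{-1}\ge1/(\chi^2\Delta)$ and $\operatorname{tr}B_+^{-1}=1/\hat b+(1+w^2/\hat b^2)/\Delta$, and hence (3.3).

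In (i), $d_+$ is a positive multiple of $(w,-\hat b)$, and $q_+=\Delta\hat b^2/(w^2+\hat b^2)$. Both claims follow.

In (ii), $\ell=\nu Gc/b$ gives the formula for $g_+$. The adjugate of $B_+$ maps $(uc,-v)$ to $w(X,-cY)$. The new axes are therefore $(X,-cY)/Z$ and $(cY,X)/Z$, where $Z^2=X^2+c^2Y^2$. Resolving $-g_+$ along them gives the first formula in (3.4). The second follows from $q_+=c(uX+vY)\det B_+/(wZ^2)$. □

Identify $\mathbb R^2$ with $\mathbb C$. For $t>0$, let $J_t$ be multiplication by the principal square root of $1+it$, and put $a=\sqrt{1+t^2}$.

**Lemma 2.** *We have $\|J_t-I\|\le t/2$. For $F(x)=J_tx$ we have $g=(1+it)x$, $f=\|g\|^2/(2a)$, $b=1$ and $w=t$. A step from slope $c$ satisfies*
$$\frac E{\ell^2}=\frac t{a\nu c}+\Big(1-\frac1a\Big)\Big(\frac1\nu-\frac12\Big)+\frac{t^2}{2a}. \tag{3.5}$$
*For a step along $-g$, the same formula holds with $1/c=0$.*

*Proof.* Since $\operatorname{Re}J_t\ge1$, we have $|J_t-1|=t/|J_t+1|\le t/2$. Next, $g=J_t^2x$ and $\nabla f=ax=(1-it)g/a$. Both fields are linear, so $E$ equals $(\nabla f-g)^Ts$ evaluated at the midpoint of the step. There $g=\ell\big(\frac12-\frac1\nu,\ \frac1{\nu c}+\frac t2\big)$, which gives (3.5). □

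The next estimate holds in any dimension.

**Lemma 3.** *Let $\theta,\epsilon\le\frac12$. Suppose that on a ball $U$, and for all $\ell\le\operatorname{diam}U$,*
$$\|g'-I\|\le\theta,\quad \|\nabla f-g\|\le\theta\|g\|,\quad |P(\ell)-1|\le\theta,\quad |R(\ell)-R_0|\le\theta. \tag{3.6}$$
*Then every step of a run in $U$ satisfies $|b-1|\le\theta$, $|w|\le\theta$, $\hat b\ge\epsilon$ and*
$$|\hat b-1|\le O(\theta)+\frac{(R_0+O(\theta))\,\theta}{(1-\beta)\chi}, \tag{3.7}$$
*with constants depending only on $R_0$.*

*Proof.* The first three claims follow from $\|y-s\|\le\theta\ell$ and Step 3. In (3.2), the first integral has modulus at most $\theta\ell(\|g\|+2\ell)$. The second has modulus at most $\theta\ell^2$, because it vanishes for the identity map and $g-\mathrm{id}$ is $\theta$-Lipschitz. By (3.1), $\|g\|/\ell\le(1+\theta)/((1-\beta)\chi)$. Thus (3.7) holds for $\tilde b$. It also holds for $b$, and hence for $\hat b$. □

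## 4. Threshold analysis

In this section $\alpha,\beta,P,R$ are fixed and $\epsilon\to0$. The initial matrices satisfy
$$\operatorname{tr}B_0\le K,\qquad \det B_0\ge\epsilon/K \tag{4.1}$$
for a fixed $K\ge1$. This allows one eigenvalue at the level of the safeguard. The proof of Theorem 3 shows that the method of [1] can produce such a matrix from the identity in one step.

We repeatedly use the *covering property*: if the range of a continuous function on a compact interval contains a compact interval $W$, then the function maps some compact subinterval onto $W$.

**Theorem 1.** *Let $N\ge2$, $\kappa>1-\beta$ and $K\ge\max\{N,R_0/\kappa\}$. Define $\delta$ by $4R_0\delta^2=\kappa\epsilon$. For all sufficiently small $\epsilon$ there is a linear system $F(x)=Jx$ with $\|J-I\|\le\delta$ that has the following property. Every ball about $0$ contains an infinite run satisfying (4.1) and*
$$f_{k+1}\ge\Big(1-\frac{2R_0\kappa}{1-\beta}\,\epsilon\Big)f_k\qquad(k\ge0). \tag{4.2}$$

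*Proof.* First let $N=2$. Take $J=J_t$ with $t=2\delta$. Fix numbers $\nu_*$, $u_*=1-\nu_*$, $\eta>0$ and $\eta'$ such that
$$1-\beta<\nu_*<\min\{\kappa,1-\alpha\},\qquad (1-\eta)\kappa\ge\nu_*,\qquad u_*\eta<\eta'<\eta .$$
Put $c=R_0t/\nu_*$, so that $tc=\kappa\epsilon/\nu_*$. Call $(x,B)$ *slow* if it has slope $c$ and
$$0<\|g\|\le1,\qquad q<\tfrac12,\qquad |\nu_*D-1-u_*|\le\eta,\quad\text{where } D=c\Delta/t .$$
We show that an admissible step leads from any slow pair to another. All error terms below are uniform over slow pairs.

The unit trial step is rejected because $q<\frac12$. We may therefore choose the step, and we parametrize it by $\nu\in[\nu_*/2,2]$. Then $\ell=O(t)$, and (3.1) and (3.5) give
$$\tilde b=1-\nu_*/\nu+o(1). \tag{4.3}$$
By the covering property, there is an interval $I$ of values of $\nu$ that $p=\tilde b/(tc)$ maps onto $[1-\eta',1+\eta']$. On $I$ we have $\tilde b\ge\epsilon$, so $\hat b=\tilde b$. We also have $\tilde b=O(\epsilon)$, so (4.3) forces $\nu=\nu_*+o(1)$. Hence (2.5) holds. Furthermore,
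$$\frac{f-f_+}{|g^Ts|}=1-\frac{\nu_*}2-\frac{\nu_*}{R_0}+o(1)\ge1-\nu_*+o(1)>\alpha,$$
so (2.4) holds on $I$ too.

In Lemma 1(ii) we now have $v=1+o(1)$, $X=1+u_*(D+1/p)+o(1)$ and $Y=u_*+p+o(1)$. By (3.4),
$$X\Big(\frac{c_+}c-1\Big)=Y-\nu_*X+o(1)=(p-1)\Big(1+\frac{\nu_*u_*}p\Big)-u_*(\nu_*D-1-u_*)+o(1).$$
Since $\eta'>u_*\eta$, this is negative where $p=1-\eta'$ and positive where $p=1+\eta'$. Choose $\nu\in I$ with $c_+=c$. The second formula in (3.4) then gives
$$\nu_*D_+=\nu_*X+o(1)=Y+o(1)=u_*+p+o(1).$$
Thus $|\nu_*D_+-1-u_*|\le\eta'+o(1)\le\eta$. Also $q_+=\hat bD/D_+=O(\epsilon)$ and $0<\|g_+\|<\|g\|$. The new pair is slow.

For this step,
$$\frac{f_+}f=\frac{u^2c^2+v^2}{1+c^2}\ge1-2\nu c^2=1-(2+o(1))\frac{R_0\kappa\epsilon}{\nu_*},$$
which implies (4.2) because $\nu_*>1-\beta$.

To start the run, take any $x_0$ with $0<\|g_0\|\le1$. In rotated axes with $-g_0=G(c,-1)$, put
$$B_0=\begin{pmatrix}tc&-t\\-t&2/R_0\end{pmatrix}.$$
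Then $\nu_*D=1+u_*$, so the pair is slow. Also $\operatorname{tr}B_0\le2$ and $\det B_0\ge t^2=\kappa\epsilon/R_0$, and $\|x_k\|$ decreases along the run.

For $N>2$, append identity blocks to $J$ and $B_0$, and zeros to $x_0$. □

For the converse, fix $0<\kappa<1-\beta$ and put
$$\kappa'=\frac{\kappa+1-\beta}2,\qquad \mu=\frac{\kappa'}{R_0}<1,\qquad \theta=\sqrt{\mu\epsilon}.$$
We use the potential of [7] at the scale $\mu$:
$$\psi(B)=\operatorname{tr}(B/\mu)-\log\det(B/\mu)-N\ge0.$$
This choice of scale yields the sharp constant.

**Proposition 1.** *There are $C_0,C_1>0$ and $\chi_0,\eta\in(0,1)$, depending only on $\beta,\kappa,R_0$, with the following property. For each $L>0$ and all sufficiently small $\epsilon$, every step of a run in a ball satisfying (3.6) obeys:*

*(i) If $\hat b\le\eta$, then $\chi^2(1+w^2/\hat b^2)\le e^{-C_0}$.*

*(ii) If $q\ge\epsilon/L$, then $\psi(B_+)-\psi(B)\le C_1$. If also $\chi\le\chi_0$, then $\psi(B_+)-\psi(B)\le-C_0$.*

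*Proof.* Put $m=q/\chi^2$. The update satisfies $\operatorname{tr}B_+=\operatorname{tr}B-m+\hat b+w^2/\hat b$ and $\det B_+=(\hat b/q)\det B$. By Lemma 3, $w^2/\hat b\le\mu$. Using $\log(m/\mu)\le m/\mu-1$, we obtain
$$\psi(B_+)-\psi(B)\le1+\frac{\hat b-m}\mu+\log\frac{m\chi^2}{\hat b}\le\frac{\hat b}\mu+\log\frac{\mu\chi^2}{\hat b}. \tag{4.4}$$
Since $\kappa'<1-\beta$, we can choose $\eta$ so small that
$$2C_0:=-\frac\eta\mu-2\log\varrho>0,\qquad\text{where }\ \varrho=\frac{\kappa'}{(1-\beta)(1-\eta)} .$$

*Case 1: $\hat b\le\eta$.* By (3.7),
$$\chi\le\frac{(1+o(1))R_0\theta}{(1-\beta)(1-\eta)},\qquad\text{so}\qquad \frac{\mu\chi^2}\epsilon\le\varrho^2+o(1).$$
Since $\hat b\ge\epsilon$, the right side of (4.4) is at most $-2C_0+o(1)$. Also $\chi^2(1+w^2/\hat b^2)\le\chi^2+\mu\chi^2/\epsilon\le e^{-2C_0}+o(1)$, which proves (i).

*Case 2: $\eta<\hat b\le2$.* The right side of (4.4) is at most $C_1+2\log\chi$, where $C_1=2/\mu+\log(1/\eta)$. Take $\chi_0=e^{-(C_0+C_1)/2}$.

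*Case 3: $\hat b>2$.* By (3.7), $\hat b\le C_2\theta/\chi$, with $C_2$ depending only on $\beta$ and $R_0$. Hence $\chi\le C_2\theta$. If $q\ge\epsilon/L$, then also $\hat b\le C_2\sqrt{L\mu m}$. The middle expression in (4.4) is therefore at most
$$\sup_{m>0}\Big\{1+\frac{C_2\sqrt{L\mu m}-m}\mu+\log m\Big\}+2\log(C_2\theta),$$
which tends to $-\infty$ as $\epsilon\to0$. □

**Theorem 2.** *Let $0<\kappa<1-\beta$, $K\ge1$ and $\tau\in(0,1)$. There are $C,\epsilon_0>0$ such that the following holds for $\epsilon<\epsilon_0$. Suppose that $F(x^*)=0$ and*
$$\|J(x^*)-Q\|\le\delta,\qquad 4R_0\delta^2\le\kappa\epsilon,$$
*where $Q$ is symmetric and orthogonal, for example $Q=I$. Then there is a ball $U$ about $x^*$ such that every run $x_0,\dots,x_n$ in $U$ satisfying (4.1) obeys:*

*(i) If $f_n\ge\tau f_0$, then $n\le C\log(1/\epsilon)$.*

*(ii) If $N=2$ and $n\le1/\epsilon$, then $f_n\le\epsilon^{-1}e^{-n/C}f_0$.*

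*Proof.* Write $J_*=J(x^*)$. We have $g'(x^*)=J_*^2$, and $g=\bar JF$ with $\bar J(x)\to J_*$ as $x\to x^*$. Thus $\nabla f-g=(J^T-\bar J)\bar J^{-1}g$ near $x^*$. For small $\epsilon$, both $\|J_*^2-I\|$ and $\|(J_*^T-J_*)J_*^{-1}\|$ are at most $2\delta/(1-\delta)<\theta$. Hence (3.6) and $\|g\|^2\ge f$ hold on a small ball $U$.

Call a step *long* if $\chi>\chi_0$. By (2.4) and (3.1), a long step multiplies $f$ by at most $\sigma=1-\alpha(1-\beta)\chi_0^2/2$. The number $j$ of long steps therefore satisfies $j\le\log(f_0/f_n)/\log(1/\sigma)$. By (4.1),
$$\psi(B_0)\le\log(1/\epsilon)+K/\mu+\log K.$$
Suppose that $q_k\ge\epsilon/L$ for all $k<n$, with $L$ independent of $\epsilon$. Summing Proposition 1(ii) then gives
$$C_0n\le\psi(B_0)+(C_0+C_1)j,$$
and both conclusions follow. It remains to find $L$.

In (i), $j\le j_0:=\log\tau/\log\sigma$. Put $C_3=K/\mu+\log K+C_1j_0$ and $L=e^{1+C_3}/\mu$. The bound $\psi(B_k)\le\log(1/\epsilon)+C_3$ implies that every eigenvalue of $B_k$ is at least $\epsilon/L$. In turn, $q_0,\dots,q_k\ge\epsilon/L$ implies the same bound for $\psi(B_{k+1})$, by Proposition 1(ii). Induction completes this case.

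In (ii), put $M_k=\epsilon\operatorname{tr}B_k^{-1}$, so that $M_0\le K^2$. By (3.3) and Proposition 1(i),
$$M_{k+1}\le\begin{cases}1+e^{-C_0}M_k,&\hat b_k\le\eta,\\ \epsilon/\eta+(1+\epsilon/\eta^2)M_k,&\hat b_k>\eta.\end{cases}$$
Thus $\max\{M_k,(1-e^{-C_0})^{-1}\}$ grows by a factor of at most $1+2\epsilon/\eta^2$ per step. For $k\le1/\epsilon$ it stays below a constant $L$, and $q_k\ge\epsilon/M_k\ge\epsilon/L$. □

**Remark 1.** The stall is caused by the correction. For classical BFGS, $\hat b=b$ is close to $1$, so only Case 2 occurs. The argument is then the usual one of [7], and it gives $O(\log(1/\epsilon))$ steps in (i) for every fixed $\kappa$ and $N$.

## 5. Examples with exact line search

The proof of Theorem 1 chooses both the initial matrix and the Wolfe steps. For the correction (2.2), it is enough to choose the starting point.

**Theorem 3.** *Use (2.2), and let $\alpha\le\frac14$, $0<t\le10^{-3}$ and $\epsilon\le5t^2$. For $F(x)=J_tx$ and $B_0=I$, there is a point $x_0$ with $\|x_0\|\le4$ from which the exact steps form an infinite run with*
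$$\|F(x_1)\|\ge0.49\,t,\qquad \|F(x_{k+1})\|\ge(1-18t^2)\|F(x_k)\|\quad(k\ge1).$$

*Proof.* Parametrize $x_0$ by $g_0=(-\ell_0,0)$ with $\ell_0\in[\frac12,4]$. Put $z_{k+1}=\tilde b_k/t^2$ and $e_t=(a-1+t^2)/(2a)\in(0,t^2)$.

The first unit step is exact, with $g_1=(0,t\ell_0)$ and $E_0=e_t\ell_0^2$. It passes (2.4), and $\|F(x_1)\|=t\ell_0/\sqrt a\ge0.49t$. Moreover,
$$t^2z_1=P(\ell_0)-R(\ell_0)e_t .$$
By (2.3), $z_1>7$ at $\ell_0=\frac12$ and $z_1<0$ at $\ell_0=4$. Hence $z_1$ maps some compact interval $I_1$ onto $[5,7]$.

Suppose that, for $\ell_0$ in a compact interval $I_k$, the first $k$ exact steps form a run with $z_1,\dots,z_k\in[5,7]$, and that $z_k(I_k)=[5,7]$. Since $\epsilon\le5t^2$, all corrections so far have been kept. Lemma 1 gives
$$c_k=tz_k,\qquad \Delta_k=t^2z_k+1/z_k\in[\tfrac17,1],\qquad q_k\le49t^2,$$
where we used $\Delta_0=1$. The unit trial step is therefore rejected. By (3.5), the exact step has
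$$\frac{E_k}{\ell_k^2}=\frac1{az_k}+e_t<\frac14,$$
so it passes (2.4). Its length is at most $c_k\|g_1\|\le28t^2$. Thus (2.3) and (3.1) give
$$\big|t^2z_{k+1}-(1-6/z_k)\big|\le10^{-3}.$$
The continuous function $z_{k+1}$ is negative where $z_k=5$, and exceeds $7$ where $z_k=7$. It therefore maps some compact interval $I_{k+1}\subset I_k$ onto $[5,7]$.

Choose $\ell_0\in\bigcap_kI_k$. For $k\ge1$, Lemma 1(ii) gives
$$\frac{\|F(x_{k+1})\|}{\|F(x_k)\|}=\frac{1+tc_k}{\sqrt{1+c_k^2}}\ge(1+t^2z_k)\Big(1-\frac{t^2z_k^2}2\Big)\ge1-18t^2. \tag{5.1}$$
□

**Remark 2.** The experiments in [1] use $B_0=I$, $\alpha=10^{-4}$, $\beta=0.9$, $\epsilon=10^{-10}$ and the tolerance $\|F\|\le10^{-6}$. Take $t=5\cdot10^{-6}$, so that $\|J_t-I\|\le2.5\cdot10^{-6}$. After $10^9$ iterations, the run of Theorem 3 still has $\|F\|\ge0.49t\,(1-0.45)>10^{-6}$.

Classical BFGS with exact steps has $c_1=1/t$ from the same start. The equality in (5.1) then gives $\|F(x_2)\|\le8t^2=2\cdot10^{-10}$. The starting point is finely tuned, so this comparison describes the worst case and not typical behavior.

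**Remark 3.** If $\epsilon<t^2$, there is an open set of starting points with $\epsilon<\tilde b_0<t^2$. Then $c_1<t$ and $\nabla f(x_1)^Td_1=G(t-c_1)/a>0$. Since $f$ is convex, no step satisfies (2.4), and the algorithm breaks down. Our upper bounds accordingly bound the length of runs. They do not assert that a Wolfe step always exists.

Away from orthogonal Jacobians, a relative gradient error of order $\epsilon$ already causes a long stall. The truncation error in (1.1) supplies such an error even for symmetric systems. Write $x=(\xi_1,\xi_2)$, and start both of the following examples at $x_0=\rho(4,-1)$ with $0<\rho\le1$.

**Example 1** (symmetric). $F(x)=(\xi_1,\ 2\xi_2+\xi_2^2)$. Put $\omega=h\rho$.

**Example 2** (linear). $F(x)=(\xi_1-\delta\xi_2,\ \delta\xi_1+2\xi_2)$. Put $\omega=3\delta$.

**Theorem 4.** *Use (2.2) or $(P,R)=(1,6)$, and let $\alpha\le\frac14$. There is a constant $C$, depending only on $h$, with the following property. In either example, if $\epsilon/2\le\omega\le1/C$, then there are a matrix $B_0$ of condition number at most $C\omega^{-2}$ and a run of $n\ge1/(C\omega)$ exact steps with $f_n\ge(1-C\omega)f_0$.*

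*Proof.* Let $\Omega$ be the disc of radius $\sigma\rho$ about $x_0$, where $\sigma>0$ is small. Write $\simeq$ for equality up to a relative error $O(\sigma+\omega)$.

Within distance $O(\rho)$ of the origin, $g'=\operatorname{diag}(1,4)+O(\omega)$. The error $\nabla f-g$ equals $(0,-hF_2^2)$ in Example 1 and $2\delta(F_2,-F_1)$ in Example 2. Consider an exact step from $x\in\Omega$ with slope $c\in W=[2\omega,4\omega]$. In the original coordinates, $F\simeq\rho(4,-2)$, $g\simeq4\rho(1,-1)$ and $d\simeq-(1,1)/\sqrt2$. Hence, in both examples,
$$b\simeq\frac52,\qquad w\simeq\frac32,\qquad (\nabla f-g)^Td\simeq\frac{\omega G}2,\qquad \ell=\frac{Gc}b\le10\,\omega\rho .$$
The second integral in (3.2) is $O(\ell^3)$. Therefore
$$\tilde b=\tfrac52\,(1-3\omega/c)+O(\sigma+\omega).$$
Fix $\sigma$ small and then take $\omega$ small. The ratio $\tilde b/w$ is then negative when $c=2\omega$ and exceeds $4\omega$ when $c=4\omega$.

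Whenever $\tilde b/w\in W$, we have $\tilde b\ge2\omega\ge\epsilon$, so $c_+=\tilde b/w$ by Lemma 1. Since $\tilde b=O(\omega)$, (3.1) also gives
$$f-f_+=\big(\tfrac13+O(\omega)\big)|g^Ts|=O(\omega^2\rho^2). \tag{5.2}$$
In particular, (2.4) holds.

For $c_0\in W$, use rotated axes in which $-g_0=G(c_0,-1)$, and put
$$B_0=\begin{pmatrix}c_0&-1\\-1&2/c_0\end{pmatrix}.$$
This matrix has determinant $1$, gives slope $c_0$, and has condition number $O(\omega^{-2})$. While the slopes remain in $W$, Lemma 1 gives $\Delta_k=\Theta(1/\omega)$ and $q_k=\Theta(\omega)$. Each unit trial step thus has length $Gc_k/q_k=O(\rho)$ and $\nu=\Theta(1/\omega)$, and is rejected.

Put $n=\lfloor\sigma/(10\omega)\rfloor$. A sequence of $n$ steps with slopes in $W$ cannot leave $\Omega$. Applying the covering property $n$ times, as in Theorem 3, gives $c_0$ with $c_1,\dots,c_n\in W$. Summing (5.2) and using $f_0=\Theta(\rho^2)$ completes the proof. □

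Taking $\omega=\epsilon/2$ gives stalls of length $\Omega(1/\epsilon)$, as does $t^2=\epsilon/5$ in Theorem 3. In the plane with exact steps, this length is optimal, and so is the order $\epsilon$ of the gradient error in Theorem 4.

**Theorem 5.** *Let $N=2$, $L\ge1$ and $\epsilon\le1/L$. Suppose that on a disc $U$ the Jacobian $g'$ is $L$-Lipschitz, its symmetric part is at least $I/L$, and*
$$\|g'\|\le L,\qquad \|g\|\le L,\qquad f/L\le\|g\|^2\le Lf .$$
*There is $C=C(L,\alpha,P,R)$ such that every run of $n$ exact steps in $U$ with $f_n\ge f_0/2$, from any $B_0$, obeys:*

*(i) $n\le C/\epsilon$.*

*(ii) $n\le C$, if moreover $\operatorname{diam}U\le1/C$ and $\|\nabla f-g\|\le\epsilon\|g\|/C$ on $U$.*

*Proof.* By (3.1) and (2.4),
$$\ell_k=\frac{\chi_k\|g_k\|}{b_k}\le L^2\chi_k,\qquad \sum_{k<n}\chi_k^2\le\frac{L^2}\alpha. \tag{5.3}$$
Let $1\le k<n$ and $e=g_k/\|g_k\|$. The vectors $d_{k-1}$ and $e$ form an orthonormal basis. Write
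$$\hat y_{k-1}=\ell_{k-1}(\hat b_{k-1}d_{k-1}+we),\qquad d_k=\zeta d_{k-1}-\chi_ke,\qquad \zeta^2=1-\chi_k^2.$$
Since $B_kd_k$ is parallel to $g_k$, we have $\hat y_{k-1}^Td_k=s_{k-1}^TB_kd_k=0$. This means
$$\zeta\hat b_{k-1}=\chi_kw. \tag{5.4}$$

The averages of $g'$ over the two steps differ by $O(\chi_{k-1}+\chi_k)$. Hence $e^Ty_k/\ell_k=\zeta w+O(\chi_{k-1}+\chi_k)$. By (5.3), (5.4) and $\hat b_{k-1}\ge\epsilon$,
$$\|g_{k+1}\|-\|g_k\|\ge e^Ty_k\ge\frac{\|g_k\|}{b_k}\Big(\epsilon-O(\chi_{k-1}^2+\chi_k^2)\Big).$$
All the numbers $\|g_k\|$ and $\|g_k\|/b_k$ are $\Theta(\sqrt{f_0})$. Summing and using (5.3) gives $(n-1)\epsilon=O(1)$, which proves (i).

For (ii), (5.4) gives $\chi_k^2=\hat b_{k-1}^2/(\hat b_{k-1}^2+w^2)$, where $|w|\le L$. Thus $\chi_k\ge\epsilon/(2L)$ for $k\ge1$. By (3.2),
$$\frac{|E_k|}{\ell_k^2}\le\frac\epsilon C\Big(\frac{b_k}{\chi_k}+L\Big)+L\ell_k\le\frac{2L^2+L+1}C .$$
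For large $C$ this implies $\hat b_k\ge1/(2L)$ for $k\ge1$, and so $\chi_k\ge1/(3L^2)$ for $k\ge2$. Now (5.3) gives $n\le2+9L^6/\alpha$. □

## 6. Conclusions

When function values correct a secant equation built from the difference quotient (1.1), the safeguard $\epsilon$ controls the worst case. Near the identity and for the initial matrices (4.1), the method of [1] begins to admit stalls of length $\Omega(1/\epsilon)$ at $\delta\sim\sqrt{(1-\beta)\epsilon/24}$. Stalls of the same length occur from $B_0=I$, and on a symmetric system from an ill-conditioned $B_0$.

Two questions remain open. One is whether Theorem 2(ii) extends to $N\ge3$. The other is the threshold for Jacobians far from orthogonal, whose order we have determined only in the plane with exact line search.

## References

1. W. Zhang, T. Guo, J. Wu, Z. Ruan, S. Qiu, A modified BFGS quasi-Newton method with Wolfe line search for unconstrained optimization, *AIMS Mathematics*, **11** (2026), 767–784.
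2. D. Li, M. Fukushima, A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations, *SIAM J. Numer. Anal.*, **37** (1999), 152–172.
3. W. J. Zhou, A modified BFGS type quasi-Newton method with line search for symmetric nonlinear equations problems, *J. Comput. Appl. Math.*, **367** (2020), 112454.
4. Y. Yuan, A modified BFGS algorithm for unconstrained optimization, *IMA J. Numer. Anal.*, **11** (1991), 325–332.
5. J. Z. Zhang, N. Y. Deng, L. H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, *J. Optim. Theory Appl.*, **102** (1999), 147–167.
6. Z. Wei, G. Li, L. Qi, New quasi-Newton methods for unconstrained optimization problems, *Appl. Math. Comput.*, **175** (2006), 1156–1188.
7. R. H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, **26** (1989), 727–739.
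8. Q. Jin, R. Jiang, A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search, arXiv:2404.16731, 2024.
9. Y. Xie, R. H. Byrd, J. Nocedal, Analysis of the BFGS method with errors, *SIAM J. Optim.*, **30** (2020), 182–209.
10. M. J. D. Powell, How bad are the BFGS and DFP methods when the objective function is quadratic?, *Math. Program.*, **34** (1986), 34–47.
11. Y. H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, **13** (2002), 693–701.
12. W. F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, *Math. Program.*, **147** (2014), 253–276.
13. R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.
14. B. Liu, C. Li, Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596, 2026.
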